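# One Bandwidth Is Enough: Adaptive Diffusion Makes Linear-GNNs Universal at the Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-GNNs are convenient for unlearning, but their universality guarantee requires a propagation matrix without repeated eigenvalues. Cong and Mahdavi (2023) equip their unlearning method PROJECTOR with an *adaptive diffusion*, whose edge weights are Gaussian functions of the current node representations, and suggest that it may weaken this requirement. We determine how expressive this operator is. As functions of the single bandwidth, the edge weights of all layers are algebraically independent if and only if the squared feature distances along the edges are linearly independent over the rationals. Consequently, on every connected graph with $n$ nodes and generic $d$-dimensional features, a linear readout fits every target exactly when the depth is at least $n/d$. A random sigmoid layer, even of width one, extends this to every dataset with distinct features. We also determine exactly which node deletions destroy universality.

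## 1 Introduction

PROJECTOR (Cong and Mahdavi, 2023) unlearns nodes by projecting the trained weights onto the span of the remaining features. It works with models that combine the node features and then apply one linear layer. To justify this restriction, Cong and Mahdavi show that a linear-GNN with $n$ propagation terms can produce any function on the nodes. They assume that the propagation matrix has distinct eigenvalues and that the features miss no frequency (their Proposition 3, following Wang and Zhang, 2022).

These conditions fail badly on some graphs. On a complete graph, such a model produces a space of dimension at most $d+1$, whatever its depth.

The same paper introduces an adaptive diffusion that recomputes the edge weights in every layer from the current representations. It is designed for unlearning: its only parameters are two scalar bandwidths, one for features and one for labels. The authors remark that it might relax the spectral conditions, without proving that it does. We study three questions about this operator.

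***Q1. How much freedom does one bandwidth provide?*** An $L$-layer diffusion uses $L|E|$ edge weights, all determined by one number. One might expect many algebraic relations among them, and hence a low-rank representation. We show that the only possible source of relations is the first layer. If its weights satisfy no polynomial relation, then the weights of all layers together satisfy none. Every algebraic degeneracy that can be avoided by choosing each weight separately is then avoided by all but finitely many bandwidths.

***Q2. On which graphs, and at what depth, is the model universal?*** The concatenated representation has $dL$ columns, so universality requires $L\ge n/d$. We show that this depth suffices on every connected graph, with no condition on the spectrum.

***Q3. Does universality survive node deletion?*** A deletion request changes the spectrum and may disconnect the graph, while PROJECTOR keeps the bandwidth fixed. We show that one bandwidth serves all deletion requests. Universality is lost exactly when more than $d$ components with one or two nodes remain.

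**Contributions.**

- We give a necessary and sufficient condition for the algebraic independence of all adaptive edge weights (Section 3.2).
- We compute the rank of the representation for connected graphs at every depth, and for arbitrary graphs at every depth from $\lceil n/d\rceil+1$ on. Both results hold simultaneously for all deletion requests (Section 3.3).
- We show that a random sigmoid layer of any width makes these results apply to all pairwise distinct input features (Section 3.4).
- We give examples showing the role of each hypothesis and the sharpness of the depth bound (Section 4).

## 2 Related work and backgrounds

**Universality of linear-GNNs.** Wang and Zhang (2022, Theorem 4.1) prove universality under the two spectral conditions above. These remain the standard sufficient conditions (Navuluru et al., 2026), and a missing-frequency condition also appears in the extension to node-pair signals by Wang et al. (2026). Repeated eigenvalues can be handled by adding random features (Wang and Zhang, 2022), or by computing and modifying the eigendecomposition (Lu et al., 2024). Our results need no spectral assumption, no eigendecomposition and no increase in width.

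**Adaptive propagation.** Zhang et al. (2026) show that learning a Gaussian bandwidth enlarges the hypothesis class of a GCN. Zosso et al. (2026) bound how a learned diffusion geometry moves the spectrum. Poignard et al. (2018) show that generic edge weights give a simple Laplacian spectrum. Choosing free weights on a forest to obtain full rank is an idea from structural controllability (Lin, 1974). In our setting the weights are not free, and the main step is to show that they can be treated as if they were.

**Genericity and transcendence.** Amir et al. (2023) and Bravo et al. (2024) show that analytic message-passing networks of width one can separate Weisfeiler–Leman classes. The latter maintain rational independence from layer to layer, and our induction has a similar shape. Separating nodes is, however, weaker than spanning all functions of them. Madden and Thrampoulidis (2023) compute generic ranks for two-layer networks.

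Our main external tool is the theorem of Ax (1971), applied to a tower of exponentials in the manner of Risch (1979). Marcotte and Bruna (2026) have used Ax's theorem in their study of universal interpolation by residual self-attention networks. To our knowledge, neither the independence of the weights across layers nor the rank formulas below were known.

## 3 The expressive power of adaptive diffusion

### 3.1 Backgrounds

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, and let $X\in\mathbb R^{n\times d}$ have rows $x_i$. Fix a step size $\gamma\in(0,1]$ and a bandwidth $\sigma>0$, and write $s=\sigma^2$. Starting from $H^{(0)}=X$, the **adaptive diffusion** updates the rows by

$$
h_i^{(\ell+1)}=(1-\gamma)h_i^{(\ell)}+\gamma\,
\frac{h_i^{(\ell)}+\sum_{j\sim i}a^{(\ell)}_{ij}h_j^{(\ell)}}{1+\sum_{j\sim i}a^{(\ell)}_{ij}},
\qquad
a^{(\ell)}_{ij}=\exp\!\big(-s\|h_i^{(\ell)}-h_j^{(\ell)}\|^2\big).
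\tag{1}
$$

This is the operator of Cong and Mahdavi (2023, Section 3.4) with the label channel switched off. Their formula leaves the range of $j$ implicit. We let it range over $i$ and its neighbors; letting it range over all nodes is the case of the complete graph.

The model predicts $R_Lw$, where

$$R_L=[H^{(1)},\dots,H^{(L)}]\in\mathbb R^{n\times dL}.$$

It is **universal** if $\operatorname{rank}R_L=n$.

We compare (1) with a model whose weights are free. Let $\delta_i$ be the $i$-th standard basis vector, and put $b_e=\delta_i-\delta_j$ for $e=\{i,j\}$, with either orientation. For $\omega\in\mathbb R_{\ge0}^E$ define

$$
\Lambda(\omega)=\sum_e\omega_eb_eb_e^\top,\qquad
D(\omega)=\operatorname{diag}\Big(1+\sum_{e\ni i}\omega_e\Big)_{i\in V},\qquad
P(\omega)=I-\gamma D(\omega)^{-1}\Lambda(\omega).
$$

The **free diffusion** is $H^{(\ell+1)}=P(\omega^{(\ell)})H^{(\ell)}$ with arbitrary weights $\omega^{(0)},\omega^{(1)},\dots$. The adaptive diffusion is the special case $\omega^{(\ell)}=a^{(\ell)}(s)$.

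We use two assumptions on the features.

**Assumption 1.** The numbers $\|x_i-x_j\|^2$, $\{i,j\}\in E$, are linearly independent over $\mathbb Q$.

**Assumption 2.** If $B\in\mathbb Q^{n\times m}$ has rank $m\le d$, then $B^\top X$ has rank $m$.

Each assumption excludes countably many proper algebraic sets, so both hold for almost every $X$. Both remain true when nodes are deleted.

### 3.2 One bandwidth acts as free edge weights

Functions of $s$ are *algebraically independent over* $\mathbb R(s)$ if no nonzero polynomial in finitely many of them, with coefficients in $\mathbb R[s]$, vanishes identically.

**Theorem 1.** *The functions $a^{(\ell)}_e(s)$, for $e\in E$ and $\ell\ge0$, are algebraically independent over $\mathbb R(s)$ if and only if Assumption 1 holds.*

***Why does independence propagate?*** Once the earlier weights are known to be independent, any identity among them remains true when we substitute arbitrary values. We may therefore switch on a single edge and switch off all the others, although no bandwidth does this. That substitution shows that the next layer's exponents satisfy no rational linear relation. Ax's theorem then makes their exponentials independent. The proof is in Appendix A, together with that of the following consequence.

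**Corollary 1.** *Suppose that Assumption 1 holds, and let $f$ be a real polynomial in the entries of $P(\omega^{(0)}),\dots,P(\omega^{(L-1)})$. If $f$ is nonzero for some choice of free weights, then it is nonzero at the adaptive weights for all but finitely many $\sigma>0$.*

Since $X$ is fixed, every minor of $R_L$ is such a polynomial.

### 3.3 On the rank of the representations

Our main result holds for all deletion requests at once. After a deletion, the diffusion is rerun on the remaining graph with the same bandwidth.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is a finite set $\Sigma\subset(0,\infty)$ such that the following holds for every $\sigma\notin\Sigma$. Take $G$, or any nonempty graph obtained from $G$ by deleting nodes, and let $n$ be its number of nodes.*

*(a) If a node set $T$ contains at most $d$ entire components, then for every $L\ge1$ the rows of $R_L$ indexed by $T$ have rank*
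$$\min\{|T|,\,dL\}.$$

*(b) If exactly $\rho$ components have at most two nodes, then for every $L\ge\lceil n/d\rceil+1$,*
$$\operatorname{rank}R_L=n-\max\{\rho-d,\,0\}.$$

*Moreover, for each fixed $\sigma>0$, conclusions (a) and (b) hold for almost every $X$.*

The proof is in Appendix B. On a connected graph, part (a) applies to every $T$. The model is therefore universal if and only if $L\ge n/d$, and any $m$ labeled nodes can be interpolated at depth $\lceil m/d\rceil$.

Part (a) also puts the node representations of a connected graph in general position. By Cover's (1965) counting theorem, the classifier $\operatorname{sign}(R_Lw)$ realizes exactly $2\sum_{k<dL}\binom{n-1}{k}$ binary labelings. This is the maximum possible for $n$ points in $\mathbb R^{dL}$.

Part (b) shows that an arbitrary graph admits universality at some depth if and only if $\rho\le d$.

The suggestion of Cong and Mahdavi about the spectrum is also correct as stated. We prove this in Appendix C.

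**Proposition 1.** *Let $G$ be connected, and suppose that Assumptions 1 and 2 hold. For all but finitely many $\sigma>0$, the matrix $P(a^{(0)})$ has $n$ distinct eigenvalues, and none of its left eigenvectors is orthogonal to all columns of $X$.*

***What does this mean for unlearning?*** PROJECTOR leaves the learned bandwidths unchanged, although they depend on the deleted data. Theorem 2 shows that they need not be learned to attain these ranks. A bandwidth drawn from any density, independently of the data, works for all deletion requests with probability one. The linear readout is then the only trained part of the model.

The rank lower bounds also hold with the label channel switched on, for almost every pair of bandwidths. Indeed, the relevant minors are analytic in both bandwidths, and they do not vanish identically when the label bandwidth is zero.

### 3.4 Toward arbitrary node features

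Integer features, such as word counts, violate Assumption 1 whenever there are at least two edges. Cong and Mahdavi allow an MLP before the diffusion, and one untrained layer removes this difficulty. Let $\phi(t)=1/(1+e^{-t})$.

**Proposition 2.** *Let $r_1,\dots,r_n\in\mathbb R^p$ be pairwise distinct, let $d\ge1$, and set*
$$X_{ik}=\phi(\langle u_k,r_i\rangle+\beta_k),\qquad k=1,\dots,d.$$
*For almost every choice of $(u_k,\beta_k)_{k\le d}$, the matrix $X$ satisfies Assumptions 1 and 2 for every graph on these nodes.*

The proof is in Appendix D. In particular, take any connected graph with distinct input features. One random neuron, followed by $n$ diffusion steps with one random bandwidth, is universal with probability one.

## 4 Examples

**Fixed propagation.** Let $P$ be a fixed diagonalizable matrix whose eigenvalues have multiplicities $m_\lambda$. The columns of $X$ project onto at most $d$ dimensions of each eigenspace, so
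$$\operatorname{rank}[X,PX,\dots,P^LX]\le\sum_\lambda\min\{m_\lambda,d\}.$$
For the normalized adjacency matrix, this is at most $d+1$ on the complete graph and at most $d(1+\log_2n)$ on the hypercube. Adaptive diffusion reaches rank $n$ on both.

**Distinct features alone do not suffice.** Give a three-node path the scalar features $-1,0,1$. By symmetry, every $H^{(\ell)}$ is a multiple of $X$, so the rank is at most one. Some genericity assumption, or the layer of Proposition 2, is therefore needed.

**The self-weight matters.** Suppose that node $i$ is omitted from the weighted average in (1). On a star, every leaf is then updated to $(1-\gamma)h_i+\gamma h_{\rm center}$. Differences between leaves are only rescaled, and the rank is at most $d+2$ at every depth.

**The extra layer in Theorem 2(b) can be necessary.** Take $d\ge3$ isolated nodes and one triangle, so that $\rho=d$ and $\lceil n/d\rceil=2$. The matrix $H^{(2)}-H^{(1)}$ has rank at most $2$, because $\Lambda(\omega)$ does. Hence $\operatorname{rank}R_2\le d+2<n$, while Theorem 2 gives $\operatorname{rank}R_3=n$.

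## 5 Conclusion

For generic features, one Gaussian bandwidth gives a linear-GNN the same rank as freely chosen edge weights in every layer. This makes the model universal at the smallest possible depth on every connected graph, and it identifies exactly which deletions destroy universality.

Like the universality theorem they extend, these results concern exact arithmetic. They do not bound the condition number of $R_L$, and they do not address generalization or how much information PROJECTOR removes. Quantitative versions, and the case of repeated input features, remain open.

## References

- T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- J. Ax (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.
- C. Bravo, A. Kozachinskiy and C. Rojas (2024). On dimensionality of feature vectors in MPNNs. arXiv:2402.03966.
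- W. Cong and M. Mahdavi (2023). Efficiently forgetting what you have learned in graph representation learning via projection. *AISTATS*.
- T. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* EC-14.
- C.-T. Lin (1974). Structural controllability. *IEEE Trans. Automatic Control* 19.
- K. Lu et al. (2024). Improving expressive power of spectral graph neural networks with eigenvalue correction. *AAAI*.
- L. Madden and C. Thrampoulidis (2023). Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.
- S. Marcotte and J. Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- S. K. Navuluru et al. (2026). Unifying graph neural networks through a common layer equation. arXiv:2608.16097.
- C. Poignard, T. Pereira and J. P. Pade (2018). Spectra of Laplacian matrices of weighted graphs: structural genericity properties. *SIAM J. Applied Mathematics* 78.
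- R. Risch (1979). Algebraic properties of the elementary functions of analysis. *American J. Mathematics* 101.
- X. Wang, D. Bo, L. Li and K. Xia (2026). Full-spectrum graph neural networks: expressive and scalable. arXiv:2605.05759.
- X. Wang and M. Zhang (2022). How powerful are spectral graph neural networks. *ICML*.
- A. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.
- Z. Zhang, G. Jin, Y. Liang, S. Yin and Y. Wu (2026). AdaKernel: learning adaptive kernel parameters for spatiotemporal graph neural networks. arXiv:2606.01283.
- M. Zosso et al. (2026). Geometry-induced diffusion on graphs: learning task-adaptive propagation for GNNs. arXiv:2602.18141.

## A Proof of Theorem 1 and Corollary 1

We use two published results.

**Ax's theorem (Ax, 1971).** If $y_1,\dots,y_N\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(s)(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N$ over $\mathbb C(s)$.

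**Wilkie's theorem (Wilkie, 1996).** The real field with exponentiation is o-minimal. In particular, consider a function of one real variable built from real constants, field operations and $\exp$. Its zero set is a finite union of points and intervals.

For every real $s$ the adaptive weights are positive, so the denominators in (1) are positive. All quantities in (1) are therefore real analytic on $\mathbb R$, and we identify them with their Taylor series at $s=0$. Put

$$y_e^{(\ell)}=-s\,\|b_e^\top H^{(\ell)}\|^2\in s\,\mathbb R[[s]],\qquad\text{so that}\qquad a_e^{(\ell)}=\exp y_e^{(\ell)}.$$

### A.1 Necessity of Assumption 1

Suppose that $\sum_eq_e\|b_e^\top X\|^2=0$ for integers $q_e$ that are not all zero. Then $\prod_e(a_e^{(0)})^{q_e}=1$. Clearing the negative powers gives a nonzero polynomial relation.

### A.2 Sufficiency of Assumption 1

We prove two statements by induction on $\ell$:

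1. The exponents $y_e^{(k)}$, $k\le\ell$, are linearly independent over $\mathbb Q$.
2. The weights $a_e^{(k)}$, $k\le\ell$, are algebraically independent over $\mathbb C(s)$.

**Statement 1 implies statement 2.** Each $y_e^{(k)}$ is a rational function of $s$ and the weights of the earlier layers. The field in Ax's theorem, for these $N=(\ell+1)|E|$ exponents, is thus generated over $\mathbb C(s)$ by the $N$ weights. Its transcendence degree is at least $N$, so the weights are algebraically independent.

**Proof of statement 1.** For $\ell=0$, it is Assumption 1. Let $\ell\ge1$, assume both statements for $\ell-1$, and suppose that

$$\sum_{k\le\ell}\sum_eq_e^{(k)}y_e^{(k)}=0,\qquad q_e^{(k)}\in\mathbb Q.$$

Put $Q_k=\sum_eq_e^{(k)}b_eb_e^\top$. In the free diffusion, define

$$g(\omega^{(0)},\dots,\omega^{(\ell-1)})=\sum_{k\le\ell}\operatorname{tr}\big(H^{(k)\top}Q_kH^{(k)}\big).$$

This is a rational function whose denominator is a product of diagonal entries of the matrices $D(\omega^{(k)})$. The supposed relation says that $g$ vanishes at the adaptive weights, identically in $s$. These weights are algebraically independent by the induction hypothesis. Hence the numerator of $g$ is the zero polynomial, and $g$ vanishes at all nonnegative weights.

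Fix an edge $e$. Set $\omega_e^{(\ell-1)}=t\ge0$, and set every other weight in every layer to zero. Then $H^{(k)}=X$ for $k<\ell$, and

$$H^{(\ell)}=X-\tau\,b_eb_e^\top X,\qquad \tau=\frac{\gamma t}{1+t}.$$

Now $g$ is a polynomial in $\tau$ of degree at most two that vanishes on $[0,\gamma)$. Its $\tau^2$ coefficient gives

$$(b_e^\top Q_\ell b_e)\,\|b_e^\top X\|^2=0.$$

The second factor is nonzero by Assumption 1, so $b_e^\top Q_\ell b_e=0$. This holds for every edge, and therefore

$$\operatorname{tr}(Q_\ell^2)=\sum_eq_e^{(\ell)}\,b_e^\top Q_\ell b_e=0.$$

Since $Q_\ell$ is real symmetric, $Q_\ell=0$. Its entry at an edge $e$ is $-q_e^{(\ell)}$, so all $q_e^{(\ell)}$ vanish. The remaining coefficients vanish by the induction hypothesis. ∎

### A.3 Proof of Corollary 1

As a function of the weights, $f$ is a nonzero rational function whose denominator is positive at nonnegative weights. By Theorem 1, its value at the adaptive weights is an analytic function of $s$ that is not identically zero. Its zero set therefore contains no interval, and is finite by Wilkie's theorem. ∎

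## B Proof of Theorem 2

There are finitely many induced subgraphs and node sets $T$. Increasing $L$ only adds columns, so it suffices to prove the lower bounds for $L\le\lceil n/d\rceil+1$. Each lower bound states that some minor is nonzero. By Corollary 1, it suffices to find free weights attaining each bound. We then take $\Sigma$ to be the union of the finitely many exceptional sets.

Every construction below has $\omega^{(0)}=0$, so that $H^{(1)}=X$. The other weights depend on a parameter $\varepsilon\to0$, and unused layers have weight zero. We exhibit vectors in the column space of $R_L$ that converge as $\varepsilon\to0$. For small $\varepsilon$, their rank on any set of rows is at least the rank of their limits on those rows.

For a forest $F\subseteq E$, let $B_F$ be the matrix with columns $b_e$, $e\in F$. These columns are linearly independent.

**Lemma 1.** *Let $F$ be a forest with at most $d$ edges. Suppose that $H^{(\ell)}=X+O(\eta)$, and that $\omega^{(\ell)}$ equals $\eta$ on $F$ and zero elsewhere. Then $H^{(\ell+1)}=X+O(\eta)$, and the column space of $H^{(\ell+1)}-H^{(\ell)}$ contains the columns of a matrix $B_F+O(\eta)$.*

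*Proof.* Since $D(\omega^{(\ell)})=I+O(\eta)$,
$$H^{(\ell+1)}-H^{(\ell)}=-\gamma\eta\,\big(B_FB_F^\top X+O(\eta)\big).$$
By Assumption 2, $B_F^\top X$ has a right inverse $Y$. Multiply on the right by $-Y/(\gamma\eta)$. ∎

### B.1 Proof of part (a)

The upper bound is immediate. By Assumption 2, the submatrix $X_T$ has rank $\min\{|T|,d\}$. This settles the case $|T|\le d$, so assume that $|T|>d$.

Let $k\le d$ be the number of components contained in $T$. Let $U\subseteq\mathbb R^T$ be the space of vectors that sum to zero on each of these components. It has dimension $|T|-k$.

Merge all nodes outside $T$ into one ground node, adding an isolated ground node if there are none. A spanning forest $F$ of the resulting multigraph has $|T|-k$ edges. Their incidence vectors are independent. They remain independent when the ground coordinate is removed, because each of them sums to zero. Thus the restrictions $b_e|_T$, $e\in F$, form a basis of $U$. In particular, $F$ is also a forest in the original graph.

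By Assumption 2, the $k\times d$ matrix of component sums of $X$ has rank $k$. Hence $U$ and the columns of $X_T$ together span $\mathbb R^T$. We can therefore extend the $d$ columns of $X_T$ to a basis of $\mathbb R^T$ using $|T|-d$ of the vectors $b_e|_T$.

Take $\min\{|T|-d,\ d(L-1)\}$ of these edges and split them into $L-1$ groups of size at most $d$. Give group $\ell$ the weight $\varepsilon$ in $\omega^{(\ell)}$. By Lemma 1, the column space of $R_L$ contains the columns of $X$ and vectors converging to all the chosen $b_e$. On $T$, these limits have rank

$$d+\min\{|T|-d,\ d(L-1)\}=\min\{|T|,dL\}.\qquad∎$$

### B.2 Upper bound in part (b)

Let $C$ be a component with at most two nodes. Its nodes have equal entries in $D(\omega)$, so $\mathbf 1_C^\top P(\omega)=\mathbf 1_C^\top$. Hence $\mathbf 1_C^\top H^{(\ell)}=\mathbf 1_C^\top X$ for every $\ell$.

The indicators of these components span a space of dimension $\rho$. A subspace of dimension at least $\rho-d$ annihilates $X$, and therefore annihilates $R_L$. Thus $\operatorname{rank}R_L\le n-\max\{\rho-d,0\}$.

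### B.3 Lower bound in part (b)

Let $c$ be the number of components. If $c\le d$, part (a) gives rank $n$. Assume that $c>d$.

Choose a family $\mathcal A$ of $c-\max\{d,\rho\}$ components, each with at least three nodes. This is possible because there are $c-\rho$ such components. At least $d$ components lie outside $\mathcal A$. Let $F$ be a spanning forest of the graph, which has $n-c$ edges.

**First phase.** Use $\lceil(n-c)/d\rceil$ layers to activate the edges of $F$, at most $d$ at a time, with weight $\varepsilon^2$. By Lemma 1, the column space of $R_L$ contains the columns of a matrix

$$\widetilde B=B_F+O(\varepsilon^2).$$

**Second phase.** Use $\lceil|\mathcal A|/d\rceil$ further layers, each treating at most $d$ components of $\mathcal A$. In each treated component $C$, choose a node $j_C$ with two distinct neighbors $i_C$ and $k_C$. Give the two connecting edges weight $\varepsilon$, and put

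$$g_C=\delta_{i_C}+\delta_{k_C}-2\delta_{j_C}.$$

Throughout this phase $H^{(\ell)}=X+O(\varepsilon)$, and the increment $\Delta=H^{(\ell+1)}-H^{(\ell)}$ is $O(\varepsilon)$. The entries of $D$ equal $1+\varepsilon$ at $i_C$ and $k_C$, and $1+2\varepsilon$ at $j_C$. Therefore

$$
\mathbf 1_C^\top\Delta
=-\gamma\varepsilon\Big(\frac1{1+\varepsilon}-\frac1{1+2\varepsilon}\Big)g_C^\top H^{(\ell)}
=-\gamma\varepsilon^2g_C^\top X+O(\varepsilon^3).
$$

In the following sums, $C$ ranges over the components treated in this layer. The matrix $\Delta-\sum_C\delta_{j_C}\mathbf 1_C^\top\Delta$ is $O(\varepsilon)$, and its columns sum to zero on every component. It thus equals $B_FK$ for some $K=O(\varepsilon)$. It follows that

$$\Delta-\widetilde BK=-\gamma\varepsilon^2\sum_C\delta_{j_C}\,g_C^\top X+O(\varepsilon^3).$$

The vectors $g_C$ are rational, have disjoint supports, and number at most $d$. By Assumption 2, the matrix with rows $g_C^\top X$ has a right inverse. Multiplying by it and rescaling shows that the column space of $R_L$ contains a vector $\delta_{j_C}+O(\varepsilon)$ for each treated $C$.

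**Counting.** The limit vectors are the columns of $B_F$, the vectors $\delta_{j_C}$ for $C\in\mathcal A$, and the columns of $X$. Taking component sums identifies $\mathbb R^n/\operatorname{span}B_F$ with $\mathbb R^c$. The vectors $\delta_{j_C}$ span the coordinates in $\mathcal A$. By Assumption 2, $X$ has rank $d$ on the other coordinates. The total rank is

$$(n-c)+|\mathcal A|+d=n-\max\{\rho-d,0\}.$$

Since $(n-c)+|\mathcal A|\le n-d$, the number of layers used is

$$1+\Big\lceil\frac{n-c}{d}\Big\rceil+\Big\lceil\frac{|\mathcal A|}{d}\Big\rceil
\le2+\Big\lceil\frac{n-d}{d}\Big\rceil=\Big\lceil\frac nd\Big\rceil+1.\qquad∎$$

### B.4 A fixed bandwidth

Replacing $(\sigma,X)$ by $(\sigma/t,tX)$ with $t>0$ leaves all weights unchanged and multiplies $R_L$ by $t$. Take $X_0$ satisfying both assumptions and $\sigma_0$ outside its exceptional set. For any given $\sigma>0$, all the required minors are then nonzero at $X=(\sigma_0/\sigma)X_0$. These finitely many minors are analytic in $X$, so they are nonzero for almost every $X$. The upper bounds hold for every $X$. ∎

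## C Proof of Proposition 1

By Assumption 2, $g^\top X\ne0$ for each nonzero rational vector $g$. There are countably many such $g$, so we can choose $x=Xu$ orthogonal to none of them.

It suffices to show that
$$\det[x,Px,\dots,P^{n-1}x]\ne0\quad\text{at }P=P(a^{(0)}).$$
Indeed, $P$ is similar to the symmetric matrix $I-\gamma D^{-1/2}\Lambda D^{-1/2}$, so it is diagonalizable. A nonzero determinant then forces distinct eigenvalues and rules out a left eigenvector orthogonal to $x$. By Corollary 1, it suffices to find free weights with nonzero determinant.

Add the edges of a spanning tree one at a time. We maintain the property that all nonzero eigenvalues of $\Lambda$ are simple and that their eigenvectors are not orthogonal to $x$.

Suppose that the next edge joins components $A$ and $A'$, and give it weight $t\to0$. By continuity, the existing nonzero eigenvalues keep the property. The kernel loses one dimension, so exactly one new nonzero eigenvalue appears. It tends to zero, and is therefore simple for small $t$.

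Every limit point of its unit eigenvector lies in the old kernel and is orthogonal to the new kernel. It is thus a nonzero multiple of the rational vector $\mathbf 1_A/|A|-\mathbf 1_{A'}/|A'|$, which is not orthogonal to $x$. Hence the property holds for small $t$.

At the end, the kernel is spanned by $\mathbf 1$, and $\mathbf 1^\top x\ne0$. For the resulting weights $\omega$, the vectors $\Lambda(\omega)^kx$, $k<n$, span $\mathbb R^n$. Finally,
$$\frac{I-P(\varepsilon\omega)}{\gamma\varepsilon}\to\Lambda(\omega)\quad\text{as }\varepsilon\to0.$$
So the vectors $P(\varepsilon\omega)^kx$, $k<n$, also span $\mathbb R^n$ for small $\varepsilon>0$. ∎

## D Proof of Proposition 2

Let $z(u,\beta)\in\mathbb R^n$ have entries $\phi(\langle u,r_i\rangle+\beta)$.

**Lemma 2.** *If a real symmetric matrix $S$ satisfies $z(u,\beta)^\top S\,z(u,\beta)=0$ for all $(u,\beta)$, then $S=0$.*

*Proof.* Choose $u_0$ for which the numbers $t_i=\langle u_0,r_i\rangle$ are distinct, and relabel so that $t_1<\dots<t_n$. Take $u=\alpha u_0$ with $\alpha>0$, and put $A_i=e^{\alpha t_i}$ and $\xi=e^{-\beta}$. Then $z_i=A_i/(A_i+\xi)$.

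For fixed $\alpha$, the rational function $\xi\mapsto z^\top Sz$ vanishes on $(0,\infty)$, and hence identically. The coefficient of its double pole at $\xi=-A_i$ gives $S_{ii}=0$. The coefficient of the simple pole then gives

$$\sum_{j\ne i}S_{ij}\frac{A_j}{A_j-A_i}=0.$$

Suppose that $S\ne0$, and let $i$ be its first nonzero row. By symmetry, $S_{ij}=0$ for $j<i$. Therefore

$$\sum_{j>i}S_{ij}\Big(1+\frac1{e^{\alpha(t_j-t_i)}-1}\Big)=0\qquad\text{for all }\alpha>0.$$

Letting $\alpha\to\infty$ gives $\sum_{j>i}S_{ij}=0$. After subtracting this identity, the term with the smallest $j$ such that $S_{ij}\ne0$ dominates all the others as $\alpha\to\infty$. This is a contradiction. ∎

**Assumption 1.** It suffices to treat the complete graph. A nontrivial rational relation among the squared distances has the form $\operatorname{tr}(X^\top QX)=0$, where $Q=\sum_eq_eb_eb_e^\top\ne0$. Set $u_k=0$ for $k\ge2$. Those columns of $X$ are then constant and contribute nothing, since $Q\mathbf 1=0$. By Lemma 2, some choice of the first neuron makes the trace nonzero.

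**Assumption 2.** Applying Lemma 2 to $S=vv^\top$ shows that no nonzero $v$ is orthogonal to all the vectors $z(u,\beta)$. These vectors therefore span $\mathbb R^n$. If $B$ has rank $m\le d$, we can choose $m$ neurons whose images under $B^\top$ are linearly independent. Some $m\times m$ minor of $B^\top X$ is then nonzero.

Each possible failure of either assumption thus lies in the zero set of an analytic function of the parameters that is not identically zero. There are countably many rational choices of $q$ and $B$, so the union of these sets has measure zero. ∎
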